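# Distributed order estimation of ARX models on recurrent and transient networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the geometry of a sensor network affects the excitation and the penalty needed to identify an ARX system under feedback. We study the distributed least squares (LS) algorithm and the local information criterion (LIC) of Gan and Liu, with known upper bounds on the orders, on finite and infinite networks. For martingale difference noises whose conditional covariance across the sensors is bounded, we show that convergence in probability holds when the logarithm in the cooperative excitation condition is replaced by a truncated sum of random walk probabilities. On a vertex-transitive network, an arbitrarily slow divergence of the information matrix suffices for convergence in probability under every feedback if and only if the random walk is transient. For vertex-transitive networks and polynomially growing signals, we find the exact rates that the excitation and the penalty must exceed for these algorithms to be consistent over all systems and noise levels. For convergence in probability on $\mathbb Z^d$, the rate is $\sqrt{\log t}$ for $d=1$, $\log\log t$ for $d=2$, and constant for $d\ge3$. For almost sure convergence on $\mathbb Z^d$, it is $\log t$ for jointly sub-Gaussian noises, and $(\log t)^{2/(d+2)}$ if they are also bounded.

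## 1. Introduction

An information criterion selects the order of a model by weighing the quality of the fit against a penalty. How large the penalty must be depends on how the data are generated. For a stationary autoregression, a penalty of order $\log\log t$ is enough [9]. For feedback systems, the theory of Guo, Chen and Zhang [7] uses a penalty that dominates $\log r_t$, where $r_t$ is the energy of the regressors. The same logarithm appears in the theorem of Lai and Wei [12]: the LS estimate is consistent when the smallest eigenvalue $\lambda_t$ of the information matrix dominates $\log r_t$, and it can fail when the two are comparable.

These results have been extended to sensor networks. Xie, Zhang and Guo [18] proved the convergence of a diffusion LS algorithm under a cooperative form of the Lai–Wei condition. Gan and Liu [4] introduced the LIC and proved its strong consistency when the penalty $a_t$ satisfies
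$$\log r_t=o(a_t),\qquad a_t=o(\lambda_t).\tag{1.1}$$
Later work treats sparse parameters [5] and infinitely many parameters over time-varying digraphs [6]. In these papers the number of sensors is fixed. The logarithmic condition is regarded as the weakest possible because it reduces to that of Lai and Wei for one sensor.

The logarithm comes from a self-normalized sum of the noises. General bounds for such sums involve a log-determinant or a condition number [1, 11, 16]. Chen, Qian, Rakhlin and Zhivotovskiy [3] showed that, for one sensor and two or more adapted regressors of unrestricted size, the expected self-normalized sum can grow linearly in time. In another line of work, the dimension of a network is known to govern the variance of noisy linear averaging [2, 8], and decentralized stochastic gradient methods have been studied on infinite graphs [15]. To our knowledge, the following question has not been considered.

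*Is the logarithm in (1.1) needed on a large network, and if not, which property of the graph determines its replacement?*

We answer this question for vertex-transitive networks. The main contributions are as follows.

- For noises with bounded conditional covariance across the sensors, we replace $\log r_t$ by $G(\log r_t)$ and obtain convergence in probability. Here $G(x)$ is the sum, over $l\le\lceil x\rceil$, of the largest $l$-step transition probability from the sensor under study. The underlying bound holds at every finite time and contains no factor growing with the number of sensors.

- On every recurrent network, we construct a feedback that attains the order of the truncated Green function. On vertex-transitive networks this matches the upper bound. Hence $\lambda_t\to\infty$ guarantees convergence in probability on such a network exactly when it is transient.

- For vertex-transitive networks, known order bounds and polynomially growing signals, we give necessary and sufficient conditions for the two algorithms to be consistent over all systems and noise levels (Theorem 4.4). The penalty and the excitation must dominate the rates below.

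| Network | In probability, bounded covariance | Almost surely, bounded and jointly sub-Gaussian noises | Almost surely, jointly sub-Gaussian noises |
|---|---|---|---|
| finite | $\log t$ | $\log t$ | $\log t$ |
| $\mathbb Z$ | $(\log t)^{1/2}$ | $(\log t)^{2/3}$ | $\log t$ |
| $\mathbb Z^2$ | $\log\log t$ | $(\log t)^{1/2}$ | $\log t$ |
| $\mathbb Z^d$, $d\ge3$ | $1$ | $(\log t)^{2/(d+2)}$ | $\log t$ |
| regular tree of degree $\ge3$ | $1$ | $\log\log t$ | $\log t$ |

Section 2 describes the network, the model and the algorithms. Section 3 treats convergence in probability, and Section 4 treats almost sure convergence. Section 5 concludes the paper.

## 2. Problem Formulation

### 2.1. Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The symbols $O_P$ and $o_P$ denote orders in probability. The sensors form a finite or countably infinite set $\mathcal V$. The weight matrix is $\mathcal A=[a_{jj'}]$, and $a^{(l)}_{jj'}$ is an entry of $\mathcal A^l$. The following assumption is in force throughout.

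**Assumption 2.1.** The graph is connected, and each sensor has finitely many neighbors. The matrix $\mathcal A$ is symmetric and stochastic, and $a_{jj}>0$ for all $j$.

The network is *vertex-transitive* if any sensor can be mapped to any other by a weight-preserving bijection of $\mathcal V$.

Fix a sensor $i$. For $x>0$, define
$$\pi_l=\max_j a^{(l)}_{ij},\qquad g(x)=\sum_{l=1}^{\lceil x\rceil}a^{(l)}_{ii},\qquad G(x)=\sum_{l=1}^{\lceil x\rceil}\pi_l,\qquad K(x)=\sup_{|B|=\lceil x\rceil}\sum_{(l,j)\in B}a^{(l)}_{ij},$$
where $B$ ranges over subsets of $\{1,2,\dots\}\times\mathcal V$. Thus $g$ is the truncated Green function of the random walk with transition matrix $\mathcal A$. The network is *recurrent* if $g(\infty)=\infty$, and *transient* otherwise.

**Lemma 2.1.**

(a) The sequence $\pi_l$ is nonincreasing, $g(x)\le G(x)\le K(x)\le\lceil x\rceil$, and $K(x)\to\infty$. For $c>0$, we have $G(cx)\le\lceil c\rceil G(x)$ and $K(cx)\le\lceil c\rceil K(x)$.

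(b) For an integer $N\ge1$, the supremum $K(N)$ is attained by a set $B_N$ whose pairs satisfy $l\le N$. Every weight outside $B_N$ is at most $K(N)/N$.

(c) On a vertex-transitive network, $G\le g/a_{ii}$. If the network is also infinite, then $\pi_l=O(l^{-1/2})$.

*Proof.* (a) The columns of $\mathcal A$ sum to one, so $a^{(l+1)}_{ij}=\sum_{j'}a^{(l)}_{ij'}a_{j'j}\le\pi_l$. Each level $l$ has total weight one, so $K(x)\to\infty$. The other claims follow from the definitions, since $G$ and $K$ are subadditive on the integers.

(b) If a set of $N$ pairs uses a level $l>N$, then it misses a level $l'\le N$. We may exchange that pair for one of weight $\pi_{l'}\ge\pi_l$. Only finitely many weights with $l\le N$ are nonzero, so the supremum is attained. By optimality, no outside weight exceeds the smallest weight in $B_N$.

(c) By symmetry and the Cauchy–Schwarz inequality,
$$a^{(2l)}_{ij}\le\big(a^{(2l)}_{ii}a^{(2l)}_{jj}\big)^{1/2}=a^{(2l)}_{ii}.$$
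Hence $\pi_{2l+1}\le\pi_{2l}=a^{(2l)}_{ii}\le a^{(2l+1)}_{ii}/a_{ii}$, which gives the first claim.

The second claim is classical [17], and we recall its proof. Put $f_j=a^{(2l)}_{ij}$ and $\pi=\pi_{2l}$. At most $2/\pi$ sensors have $f_j\ge\pi/2$. So a simple path with at most $2/\pi$ edges joins a maximizer of $f$ to a sensor with $f_j<\pi/2$. If $a_*$ is the smallest positive entry of $\mathcal A$, then
$$f^\top(I-\mathcal A)f=\sum_{\{j,j'\}}a_{jj'}(f_j-f_{j'})^2\ge a_*\pi^3/8.$$
The spectrum of $\mathcal A$ lies in $[2a_{ii}-1,1]$, where $x^{2l}(1-x)\le C/l$. Therefore the left side is at most $Ca^{(2l)}_{ii}/l=C\pi/l$, and $\pi^2=O(1/l)$. ∎

**Remark 2.1.** We evaluate $G$ and $K$ for the networks in the table. Note that $K(N)\le h+N\pi_h$ for every integer $h\ge1$. On lattices and trees we take $a_{jj}=1/2$ and equal weights on the neighbors.

(I) For $n$ sensors, let $\mu<1$ be the second largest eigenvalue modulus of $\mathcal A$. Then $|a^{(l)}_{ij}-1/n|\le\mu^l$. Hence $g(x)\sim x/n$, $K(x)\asymp x$, and
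$$x/n\le G(x)\le\lceil x\rceil/n+\mu/(1-\mu).\tag{2.1}$$

(II) On $\mathbb Z^d$, the local central limit theorem gives $\pi_l\asymp l^{-d/2}$ [17]. So $G(x)$ has order $\sqrt x$, $\log x$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. By Chebyshev's inequality, the $O(h^{1+d/2})$ pairs with $l\le h$ and $\|j-i\|\le2\sqrt h$ have total weight at least $3h/4$. Together with the upper bound above, this gives $K(x)\asymp x^{2/(d+2)}$.

(III) On a regular tree of degree at least three, $\pi_l$ decays exponentially [17], so $G$ is bounded. At most $C^h$ weights with $l\le h$ are nonzero, and they sum to $h$. Hence $K(x)\asymp\log x$.

### 2.2. Observation model

Each sensor $j$ observes
$$y_{k+1,j}=\sum_{s=1}^{p_0}b_sy_{k+1-s,j}+\sum_{s=1}^{q_0}c_su_{k+1-s,j}+w_{k+1,j},\qquad k\ge0,\tag{2.2}$$
where the signals vanish for $k\le0$. All signals and noises are adapted to a filtration $\{\mathscr F_k\}$, so the inputs may be arbitrary feedbacks.

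The true orders satisfy $p_0+q_0\ge1$ and belong to the known set $M=\{0,\dots,p^*\}\times\{0,\dots,q^*\}$. Put $m=p^*+q^*$. Let $\alpha_0>0$ be the smaller of $b_{p_0}^2$ and $c_{q_0}^2$, where a term is omitted if its order is zero. We write $\theta$ for the true parameter vector, padded with zeros when necessary, and
$$\varphi_{k,j}(p,q)=[y_{k,j},\dots,y_{k+1-p,j},u_{k,j},\dots,u_{k+1-q,j}]^\top.$$

For each $(p,q)$, the distributed LS algorithm [18], in information form, is
$$V_{t+1,j}=\sum_{j'}a_{jj'}\big(V_{t,j'}+\varphi_{t,j'}\varphi_{t,j'}^\top\big),\qquad V_{t+1,j}\theta_{t+1,j}=\sum_{j'}a_{jj'}\big(V_{t,j'}\theta_{t,j'}+\varphi_{t,j'}y_{t+1,j'}\big).$$
We use the initial values $V_{0,j}=I$ and $\theta_{0,j}=0$.

From now on we drop the index of the fixed sensor $i$ and write
$$\langle X\rangle_t=\sum_{k=0}^{t-1}\sum_ja^{(t-k)}_{ij}X_{k,j}.$$
This is a finite sum. Inside it, $\varphi,y,w$ stand for $\varphi_{k,j},y_{k+1,j},w_{k+1,j}$. By induction,
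$$V_t=I+\langle\varphi\varphi^\top\rangle_t,\qquad\theta_t=V_t^{-1}\langle\varphi y\rangle_t.$$

**Algorithm 2.1** (Gan and Liu [4]). Let $a_t>0$ be deterministic.

*Step 1.* For each $(p,q)\in M$, compute $\theta_t(p,q)$ and $J_t(p,q)=\langle(y-\theta_t(p,q)^\top\varphi(p,q))^2\rangle_t$.

*Step 2.* Let $(p_t,q_t)$ minimize $L_t(p,q)=J_t(p,q)+(p+q)a_t$ over $M$.

*Step 3.* Output $(p_t,q_t)$ and $\theta_t(p_t,q_t)$.

The excitation and the energy available at sensor $i$ are
$$\lambda_t=\min\{\lambda_{\min}(V_t(p_0,q^*)),\lambda_{\min}(V_t(p^*,q_0))\},\qquad r_t=e+\langle\|\varphi(p^*,q^*)\|^2\rangle_t.$$
On a finite network, these are the quantities of [4] up to constant factors and a bounded delay. The effect of the noises is measured by $S_t(p,q)=\langle\varphi(p,q)w\rangle_t$ and
$$Q_t(p,q)=S_t^\top V_t^{-1}S_t=\max_x\big\{\langle2x^\top\varphi w-(x^\top\varphi)^2\rangle_t-\|x\|^2\big\}.\tag{2.3}$$
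By (2.3), $Q_t(p,q)\le Q_t:=Q_t(p^*,q^*)$ on $M$.

The next lemma is a finite-time form of the comparison argument in [4].

**Lemma 2.2.** Let $\Delta_t(p,q)=J_t(p,q)-\langle w^2\rangle_t$.

(a) If $p\ge p_0$ and $q\ge q_0$, then, with $\bar S_t=S_t-\theta$, we have $\theta_t-\theta=V_t^{-1}\bar S_t$ and
$$-3Q_t(p,q)-\|\theta\|^2\le\Delta_t(p,q)\le\|\theta\|^2-\bar S_t^\top V_t^{-1}\bar S_t.$$

(b) $\|\theta_t(p_0,q_0)-\theta\|^2\le2(Q_t+\|\theta\|^2)/\lambda_t$.

(c) If $a_t>3Q_t+2\|\theta\|^2$ and $\lambda_t\ge\max\{4,\,4(m+1)a_t/\alpha_0\}$, then $(p_t,q_t)=(p_0,q_0)$.

*Proof.* Pad $\theta_t(p,q)$ with zeros to the order $(p\vee p_0,q\vee q_0)$, and let $\delta$ be the padded vector minus $\theta$. With $V=V_t$ and $S=S_t$ taken at that order,
$$\Delta_t(p,q)=\|\delta\|_V^2-\|\delta\|^2-2\delta^\top S.\tag{2.4}$$

(a) The formula for $\delta$ follows from $y=\theta^\top\varphi+w$. It gives
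$$\|\delta\|_V\le Q_t(p,q)^{1/2}+\|\theta\|.\tag{2.5}$$
By (2.4), $\Delta_t\ge-2\|\delta\|_VQ_t(p,q)^{1/2}$, and the lower bound follows from (2.5). Also by (2.4),
$$\Delta_t+\|\theta_t\|^2=\|\theta\|^2+\|\delta\|_V^2-2\delta^\top\bar S_t=\|\theta\|^2-\bar S_t^\top V^{-1}\bar S_t,$$
which gives the upper bound.

(b) This follows from (2.5) and $\lambda_{\min}(V_t(p_0,q_0))\ge\lambda_t$.

(c) By (a), $\Delta_t(p_0,q_0)\le\|\theta\|^2$. For any other candidate with $p\ge p_0$ and $q\ge q_0$, we therefore have
$$L_t(p,q)-L_t(p_0,q_0)\ge a_t-3Q_t-2\|\theta\|^2>0.$$
If $p<p_0$ or $q<q_0$, then $\|\delta\|^2\ge\alpha_0$. Moreover, $V$ is a principal submatrix of $V_t(p_0,q^*)$ or $V_t(p^*,q_0)$, so $\lambda_{\min}(V)\ge\lambda_t\ge4$. Using $2|\delta^\top S|\le\frac12\|\delta\|_V^2+2Q_t$ in (2.4), we obtain $\Delta_t(p,q)\ge\alpha_0\lambda_t/4-2Q_t$. Hence
$$L_t(p,q)-L_t(p_0,q_0)\ge\alpha_0\lambda_t/4-2Q_t-\|\theta\|^2-ma_t>0.\qquad∎$$

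## 3. Case I: Convergence in probability

We begin with the assumptions on the noises and the regressors.

**Assumption 3.1.** We have $\mathbb E[w_{k+1,j}|\mathscr F_k]=0$. There is a constant $\sigma$ such that, for all $k$ and all finitely supported $(x_j)$,
$$\mathbb E\Big[\Big(\sum_jx_jw_{k+1,j}\Big)^2\Big|\mathscr F_k\Big]\le\sigma^2\sum_jx_j^2.$$

**Assumption 3.2** (Cooperative Excitation Condition I). In probability,
$$G(\log r_t)/a_t\to0,\qquad a_t/\lambda_t\to0.$$

**Remark 3.1.** The covariance bound holds when the noises of different sensors are conditionally uncorrelated, with conditional variances at most $\sigma^2$. Some restriction of this kind is needed: if all sensors have identical signals, the network behaves as one sensor.

The analyses in [4, 18] follow a Lyapunov function of the whole network as $t$ increases. Here we fix the terminal time $t$ and reveal the data one step at a time, each datum carrying its final weight.

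Let $\varphi_{k,j}\in\mathbb R^m$ be any adapted regressors, and let $0\le\omega_{k,j}\le a^{(t-k)}_{ij}$ be deterministic. For $0\le s\le t$, define
$$W_s=I+\sum_{k<s}\sum_j\omega_{k,j}\varphi_{k,j}\varphi_{k,j}^\top,\qquad Z_s=\sum_{k<s}\sum_j\omega_{k,j}\varphi_{k,j}w_{k+1,j},\qquad U_s=Z_s^\top W_s^{-1}Z_s.$$
With the full weights $\omega_{k,j}=a^{(t-k)}_{ij}$, we have $U_t=Q_t$.

For $s<t$, let $\Psi_s$ have the columns $\sqrt{\omega_{s,j}}\,\varphi_{s,j}$, and let $\xi_s$ have the entries $\sqrt{\omega_{s,j}}\,w_{s+1,j}$. Put
$$f_s=\Psi_s^\top W_{s+1}^{-1}Z_s,\qquad H_s=\Psi_s^\top W_{s+1}^{-1}\Psi_s,\qquad h_s=\operatorname{tr}H_s,\qquad\bar\omega_s=\max_j\omega_{s,j}.$$
Then $f_s$ and $H_s$ are $\mathscr F_s$-measurable, and $0\le H_s\le I$. The first inequality below is a block form of the recursion of Lai and Wei [12]. The graph enters through the second.

**Lemma 3.1.** We have
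$$U_{s+1}-U_s\le-\|f_s\|^2+2f_s^\top\xi_s+\xi_s^\top H_s\xi_s,\tag{3.1}$$
$$\sum_{s<t}h_s\le m\log r_t,\qquad\sum_{s<t}\bar\omega_sh_s\le m\,G(\log r_t).\tag{3.2}$$

*Proof.* Take $x=W_{s+1}^{-1}Z_s$. Since $W_s=W_{s+1}-\Psi_s\Psi_s^\top$,
$$U_s\ge2x^\top Z_s-x^\top W_sx=Z_s^\top W_{s+1}^{-1}Z_s+\|f_s\|^2.$$
Expanding $U_{s+1}$ with $Z_{s+1}=Z_s+\Psi_s\xi_s$ gives (3.1).

Next, $h_s=\operatorname{tr}(I-W_{s+1}^{-1}W_s)$. Hence $h_s\le m$, and the inequality $1-x\le-\log x$ gives $h_s\le\log\det W_{s+1}-\log\det W_s$. Since $\lambda_{\max}(W_t)\le r_t$, the first bound in (3.2) follows.

Let $N=\lceil\log r_t\rceil$. Since $\bar\omega_{t-l}\le\pi_l$ and $\pi_l$ is nonincreasing,
$$\sum_{l=1}^t\bar\omega_{t-l}h_{t-l}\le\pi_N\sum_{s<t}h_s+m\sum_{l=1}^N(\pi_l-\pi_N)\le m\,G(N).\qquad∎$$

**Lemma 3.2.** Under Assumption 3.1, for every $t$ and every $1\le x\le\infty$,
$$\mathbb E\big[Q_t\mathbf 1\{\log r_t\le x\}\big]\le\sigma^2m\,G(x).\tag{3.3}$$
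If $d_t>0$ is deterministic and $G(\log r_t)=o_P(d_t)$, then $Q_t=o_P(d_t)$.

*Proof.* Let $x<\infty$ and use the full weights. Replace the regressors by zero from the first time $s$ at which
$$e+\sum_{k\le s}\sum_ja^{(t-k)}_{ij}\|\varphi_{k,j}\|^2>e^x,$$
including that time. The new regressors are adapted, satisfy $\log r_t\le x$, and agree with the original ones on the event in (3.3).

For the new regressors all terms in (3.1) are integrable. Since $\mathbb E[\xi_s\xi_s^\top|\mathscr F_s]\le\sigma^2\bar\omega_sI$, we get
$$\mathbb EU_t\le\sigma^2\,\mathbb E\sum_{s<t}\bar\omega_sh_s\le\sigma^2m\,G(x).$$
The case $x=\infty$ follows by monotone convergence.

For the last claim, note that $d_t\to\infty$ because $G\ge\pi_1$. Given $\varepsilon>0$, let $x_t$ be the supremum of the integers $N$ with $G(N)\le\varepsilon^2d_t$. For large $t$, (3.3) and Markov's inequality give
$$\mathbb P\{Q_t>\varepsilon d_t\}\le\mathbb P\{G(\log r_t)>\varepsilon^2d_t\}+\sigma^2m\varepsilon.$$
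Since $\varepsilon$ is arbitrary, the claim follows. ∎

We can now state the first convergence result.

**Theorem 3.3.** Under Assumptions 2.1, 3.1 and 3.2,
$$\mathbb P\{(p_t,q_t)=(p_0,q_0)\}\to1,\qquad\theta_t(p_t,q_t)\to\theta\ \text{ in probability}.$$

*Proof.* We have $a_t\to\infty$, and $Q_t=o_P(a_t)$ by Lemma 3.2. Apply Lemma 2.2(b) and (c). ∎

**Remark 3.2.** If $G(\infty)<\infty$, then $\mathbb EQ_t\le\sigma^2mG(\infty)$ for all adapted regressors, however fast they grow. By [3], no such bound is possible for one sensor.

The effect is also present on finite networks. By (2.1),
$$\mathbb E\big[Q_t\mathbf 1\{r_t\le e^n\}\big]\le\sigma^2m/(1-\mu).$$
Thus, on networks with a uniform spectral gap, the logarithm does not appear until the energy is exponentially large in the number of sensors.

We turn to lower bounds. A *profile* is a positive nondecreasing deterministic sequence with $\Lambda_t\to\infty$, $\Lambda_t=O(t)$ and $\Lambda_{2t}=O(\Lambda_t)$. A *test system* is the following case of (2.2):
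$$y_{k+1,j}=c_1u_{k,j}+c_2u_{k-1,j}+w_{k+1,j},\qquad(c_1,c_2)\ne0,\qquad(p^*,q^*)=(0,2).$$
Its noises are independent copies of a variable $w$ with mean zero and variance $\sigma^2\in(0,\infty)$, and they generate the filtration. For a test system, put
$$R_t=\Lambda_t\|\theta_t(0,2)-\theta\|^2,\qquad D_t=J_t(0,1)-J_t(0,2).$$
If $c_2=0$ and $D_t>a_t$, then Algorithm 2.1 selects a wrong order.

**Theorem 3.4.** Suppose that the network is recurrent. Let $\Lambda$ be a profile, let $\beta>0$, and let $\mathcal T$ be an infinite set of times. For every test system, there are a feedback input and times $T_\nu\to\infty$ in $\mathcal T$ such that
$$\liminf_{t\to\infty}\lambda_t/\Lambda_t>0,\qquad r_t=O(t^{1+4\beta})$$
on every sample path, and
$$\mathbb P\Big\{R_{T_\nu}\ge\frac{(\mathbb E|w|)^2}{2000}\,g(\beta\log T_\nu)\Big\}\to1.$$
If $c_2=0$, the same holds with $D_{T_\nu}$ in place of $R_{T_\nu}$.

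As in the examples of [3, 12], the regressors are functions of past noises, so the feedback may use the true parameter. Here one sensor records the signs of its noises in successive digits of a feedback gain.

*Proof.* **Step 1: the input.** For $T=T_\nu$, put
$$N=\lceil\beta\log T\rceil,\qquad\tau=T-N-1,\qquad\varepsilon=\sqrt{\Lambda_T/g(N)}.$$
Write $w_s^\circ=w_{\tau+s+1,i}$ and $\eta_s=\operatorname{sgn}w^\circ_s$. In the window $[\tau-1,T]$ all inputs vanish, except for the *burst* $u_{\tau+s,i}=\varepsilon v_s$, $0\le s\le N$. It is defined by $v_0=1$, $\gamma_1=5$ and
$$v_s=\gamma_sv_{s-1},\qquad\gamma_{s+1}=\gamma_s-\eta_s/v_{s-1},\qquad1\le s\le N.\tag{3.4}$$
Then $v_s$ is $\mathscr F_{\tau+s}$-measurable. Induction gives $|\gamma_s-5|\le\sum_{l\ge0}3^{-l}$, so $3\le\gamma_s\le7$. The regressors formed from the burst therefore have total squared norm at most $3\varepsilon^249^N=O(T^{1+4\beta})$.

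Let $C_\nu$ be the sum of these deterministic bounds over the earlier bursts. Choose $T_\nu\in\mathcal T$ inductively, so large that
$$T_\nu\ge2T_{\nu-1},\qquad\tau-1\ge3T_\nu/4,\qquad\Lambda_{T_\nu}\ge\nu(1+C_\nu).$$

Outside the windows we use a *background* input. Let $k_1<k_2<\cdots$ be the positive even times outside the windows. Set $u_{k_s,j}=(\Lambda_{k_s}-\Lambda_{k_{s-1}})^{1/2}$ for all $j$, with $\Lambda_{k_0}=0$. All remaining inputs are zero.

No regressor contains both a background input and a burst input. The rows of $\mathcal A^l$ sum to one, so the background contributes a diagonal matrix to $V_t(0,2)$. For large $t$, its diagonal entries lie between $\Lambda_{\lceil t/2\rceil}$ and $\Lambda_t$. The assertions on $\lambda_t$ and $r_t$ follow.

**Step 2: a direction that fits the noises.** Write $V,S,\bar S$ for the quantities at time $T$ and order $(0,2)$. Let $z=[1,-\gamma_{N+1}]^\top$, so that $\|z\|^2\le50$. For $1\le s\le N$, (3.4) gives
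$$z^\top\varphi_{\tau+s,i}=\varepsilon(\gamma_s-\gamma_{N+1})v_{s-1}=\varepsilon\Big(\eta_s+\sum_{s'=s+1}^N\eta_{s'}\frac{v_{s-1}}{v_{s'-1}}\Big).$$
The last sum has modulus at most $1/2$. Consequently,
$$z^\top\varphi_{\tau+s,i}\,w_s^\circ\ge\tfrac12\varepsilon|w_s^\circ|,\qquad|z^\top\varphi_{\tau+s,i}|\le\tfrac32\varepsilon.$$
This regressor has weight $a_{ii}^{(N+1-s)}$. Also $z^\top\varphi_{\tau,i}=\varepsilon$. Hence, for large $\nu$,
$$\|z\|_V^2\le50(1+C_\nu+\Lambda_T)+\varepsilon^2\big(1+\tfrac94g(N)\big)\le64\Lambda_T.\tag{3.5}$$

Let $S'$ be the part of $S$ that comes from the background and the earlier bursts. Its terms are orthogonal and its weights are at most one, so $\mathbb E\|S'\|^2\le\sigma^2(2\Lambda_T+C_\nu)$. We have
$$z^\top\bar S\ge\frac\varepsilon2\sum_{s=1}^Na_{ii}^{(N+1-s)}|w^\circ_s|-\varepsilon|w^\circ_0|-\sqrt{50}\,(\|S'\|+\|\theta\|).$$
The sum has mean $g(N)\mathbb E|w|$ and variance at most $\sigma^2g(N)$. By recurrence, $g(N)\to\infty$. Together with (3.5), this gives
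$$X:=\frac{z^\top\bar S}{\|z\|_V}\ge\Big(\frac{\mathbb E|w|}{16}+o_P(1)\Big)\sqrt{g(N)}.\tag{3.6}$$

**Step 3: the smaller model.** For large $\nu$, we have both $V_{11}\ge\Lambda_{\lceil T/2\rceil}$ and $V_{11}\ge a_{ii}\varepsilon^2v_N^2$. Since $v_s\le3^{s-N}v_N$,
$$Q_T(0,1)^{1/2}=\frac{|S_1|}{\sqrt{V_{11}}}\le\frac{\|S'\|}{\sqrt{\Lambda_{\lceil T/2\rceil}}}+\frac1{\sqrt{a_{ii}}}\sum_{s=0}^N3^{s-N}|w^\circ_s|=O_P(1).\tag{3.7}$$
If $c_2=0$, Lemma 2.2(a) and the Cauchy–Schwarz inequality give
$$D_T\ge X^2-3Q_T(0,1)-2\|\theta\|^2.$$
The assertion on $D_T$ follows from (3.6) and (3.7).

**Step 4: the parameter error.** Put $x=[1,0]^\top$ and write $V^{-1}\bar S=\zeta'x+\zeta z$. Let
$$z^\perp=z-\frac{x^\top Vz}{V_{11}}\,x.$$
Then $x^\top Vz^\perp=0$ and $\|z^\perp\|_V\le\|z\|_V$. Since $|x^\top Vz|\le\sqrt{V_{11}}\,\|z\|_V$,
$$\zeta\|z^\perp\|_V^2=(z^\perp)^\top\bar S\ge\|z\|_V\big(X-Q_T(0,1)^{1/2}-\|\theta\|\big).$$
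The right side is positive with probability tending to one. The second coordinate of $\theta_T(0,2)-\theta=V^{-1}\bar S$ has modulus at least $3|\zeta|$. By (3.5)–(3.7),
$$R_T^{1/2}\ge\Big(\frac{3\,\mathbb E|w|}{128}+o_P(1)\Big)\sqrt{g(N)}.$$
Since $(3/128)^2>1/2000$, the proof is complete. ∎

Combining the upper and lower bounds gives the following dichotomy.

**Corollary 3.5.** On a vertex-transitive network, the following statements are equivalent.

(a) The network is transient.

(b) For every system satisfying Assumption 3.1 with $\lambda_t\to\infty$ in probability, $\theta_t(p_0,q_0)\to\theta$ in probability.

(c) For every system satisfying Assumption 3.1 and every penalty with $a_t\to\infty$ and $a_t/\lambda_t\to0$ in probability, $\mathbb P\{(p_t,q_t)=(p_0,q_0)\}\to1$.

*Proof.* Under (a), $G$ is bounded by Lemma 2.1(c), so $Q_t=O_P(1)$ by (3.3). Lemma 2.2 then gives (b) and (c).

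On a recurrent network, apply Theorem 3.4 with $\beta=1$. The choice $c_2\ne0$ and $\Lambda_t=G(\log(t+1))$ contradicts (b), since $g\ge a_{ii}G$. The choice $c_2=0$, $\Lambda_t=t$ and $a_t=g(\log(t+1))^{1/2}$ contradicts (c). ∎

**Remark 3.3.** The dichotomy is caused by feedback. For deterministic regressors, Assumption 3.1 gives $\mathbb E[S_tS_t^\top]\le\sigma^2V_t$, and hence $\mathbb EQ_t\le\sigma^2m$ on every network.

On a finite network, $g(x)\sim x/n$. Taking $\beta$ large in Theorem 3.4 then shows that, for any fixed test system with $c_2=0$, every penalty $a_t=O(\log t)$ fails under some polynomially bounded feedback with $\liminf\lambda_t/t>0$.

## 4. Case II: Almost sure convergence

On an infinite vertex-transitive network, the weight of each old datum tends to zero. A rare pattern of noises near sensor $i$ can therefore mislead it repeatedly, even without feedback. The almost sure thresholds consequently depend on the tails of the noises.

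**Assumption 4.1.** The noises are jointly sub-Gaussian: there is a constant $\sigma>0$ such that, for all $k$ and all finitely supported $(x_j)$,
$$\mathbb E\Big[\exp\Big(\sum_jx_jw_{k+1,j}\Big)\Big|\mathscr F_k\Big]\le\exp\Big(\frac{\sigma^2}2\sum_jx_j^2\Big).$$

We call the noises *bounded* if $|w_{k,j}|\le\bar w$ for a deterministic constant $\bar w$. Bounded martingale differences that are conditionally independent across the sensors satisfy Assumption 4.1. Put $F(t)=K(\log t)$ when the noises are bounded, and $F(t)=\log t$ otherwise.

**Assumption 4.2** (Cooperative Excitation Condition II). Almost surely,
$$\frac{G(\log r_t)+F(t)}{a_t}\to0,\qquad\frac{a_t}{\lambda_t}\to0.$$

We first prove an exponential counterpart of Lemma 3.2, in the notation of Lemma 3.1.

**Lemma 4.1.** Let Assumption 4.1 hold, and suppose that all $\omega_{k,j}\le\bar\omega$, where $\bar\omega>0$. Then for $x>0$,
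$$\mathbb P\Big\{U_t>2\sigma^2\sum_{s<t}\bar\omega_sh_s+8\sigma^2\bar\omega x\Big\}\le e^{-x}.$$

*Proof.* Let $\alpha=1/(8\sigma^2\bar\omega)$ and $v=\sigma^2\bar\omega_s$, so that $\alpha v\le1/8$. Write $\mathbb E_s$ for expectation given $\mathscr F_s$. By Assumption 4.1,
$$\mathbb E_s\exp\big(4\alpha f_s^\top\xi_s-2\alpha\|f_s\|^2\big)\le\exp\big((8\alpha^2v-2\alpha)\|f_s\|^2\big)\le1.$$
For the quadratic term we use the Gaussian linearization of [10]. If $\zeta$ is an independent standard Gaussian vector, then
$$\mathbb E_se^{2\alpha\xi_s^\top H_s\xi_s}=\mathbb E_se^{2\sqrt\alpha\,\zeta^\top H_s^{1/2}\xi_s}\le\mathbb E_se^{2\alpha v\,\zeta^\top H_s\zeta}=\det(I-4\alpha vH_s)^{-1/2}\le e^{4\alpha vh_s}.$$
The last step uses $-\log(1-y)\le2y$ on $[0,1/2]$.

By (3.1) and the Cauchy–Schwarz inequality, $\mathbb E_se^{\alpha(U_{s+1}-U_s)}\le e^{2\alpha vh_s}$. Hence
$$\mathbb E\exp\Big\{\alpha\Big(U_t-2\sigma^2\sum_{s<t}\bar\omega_sh_s\Big)\Big\}\le1,$$
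and Markov's inequality gives the result. ∎

**Theorem 4.2.** Under Assumptions 2.1 and 4.1,
$$Q_t=O\big(G(\log r_t)+F(t)\big)\quad\text{a.s.}\tag{4.1}$$
If Assumption 4.2 also holds, then $(p_t,q_t)\to(p_0,q_0)$ and $\theta_t(p_t,q_t)\to\theta$ almost surely.

*Proof.* For $F(t)=\log t$, apply Lemma 4.1 with the full weights, $\bar\omega=1$ and $x=2\log t$. Then (4.1) follows from (3.2) and the Borel–Cantelli lemma.

For bounded noises we treat the largest weights separately, as is done for Rademacher sums in [14]. Let $N=\lceil\log t\rceil$. Set $\omega_{k,j}=0$ if $(t-k,j)\in B_N$, and $\omega_{k,j}=a^{(t-k)}_{ij}$ otherwise. Applying $2yw-y^2\le w^2$ to the terms of (2.3) indexed by $B_N$, we obtain
$$Q_t\le\bar w^2K(N)+U_t.$$
By Lemma 2.1(b), we may take $\bar\omega=K(N)/N$ in Lemma 4.1. With $x=2N$, it follows that
$$Q_t\le2\sigma^2m\,G(\log r_t)+(\bar w^2+16\sigma^2)K(\log t)$$
with probability at least $1-t^{-2}$. The Borel–Cantelli lemma again gives (4.1).

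The convergence assertions follow from Lemma 2.2. ∎

The next theorem shows that both choices of $F$ are attained.

**Theorem 4.3.** Let the network be infinite and vertex-transitive, and let $\Lambda$ be a profile. Consider a test system whose noises either take the values $\pm\sigma$ with equal probabilities or are $\mathcal N(0,\sigma^2)$. There is a deterministic input with $\liminf\lambda_t/\Lambda_t>0$ and $r_t=O(t^2)$ such that
$$\mathbb P\big\{R_T\ge\kappa\sigma^2F(T)\ \text{for some }T\in[16^\nu,3\cdot16^\nu]\big\}\to1\qquad(\nu\to\infty).$$
Here $\kappa>0$ depends only on the network. If $c_2=0$, the same holds with $D_T$ in place of $R_T$.

*Proof.* For the two-point law, put $N_\nu=\lfloor\nu/2\rfloor$ and $\mu_\nu=\sigma$. For the Gaussian law, put $N_\nu=1$ and $\mu_\nu=\sigma\sqrt{\nu/2}$. In both cases, for large $\nu$,
$$\mathbb P\{w\ge\mu_\nu\}^{N_\nu}\ge2^{-\nu/2}.\tag{4.2}$$
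Only such $\nu$ are used below.

Split $B_{N_\nu}$ according to the parity of $l$. Let $B'_\nu$ be a part of total weight $\rho_\nu\ge K(N_\nu)/2\ge\pi_1/2$. By Lemma 2.1(a), there is $\kappa'>0$, depending only on the network, such that
$$\mu_\nu^2\rho_\nu\ge\kappa'\sigma^2F(T)\quad\text{for all }T\in[16^\nu,3\cdot16^\nu].\tag{4.3}$$
In particular, $\mu_\nu^2\rho_\nu\to\infty$.

**Step 1: the input.** The *targets* of stage $\nu$ are the times
$$T=16^\nu+s\,8^\nu+\chi_\nu,\qquad1\le s\le2^\nu,$$
where $\chi_\nu\in\{0,1\}$ is chosen so that $T-l-1$ is even for $(l,j)\in B'_\nu$.

All inputs vanish at odd times. At even times $k\ge2$, every sensor receives the background input $(\Lambda_k-\Lambda_{k-2})^{1/2}$, with $\Lambda_0=0$. For each target $T$ and each $(l,j)\in B'_\nu$, we add the pulse $\sqrt{\Lambda_T/\rho_\nu}$ to $u_{T-l-1,j}$. No input receives more than one pulse.

The matrix $V_t(0,2)$ is diagonal, and $\lambda_t\ge\Lambda_{t-3}$. Also $u_{k,j}^2=O(k)$ uniformly in $j$, so $r_t=O(t^2)$.

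Fix a target $T$ of stage $\nu$, and write $V,S$ for the quantities at time $T$ and order $(0,2)$. At most $\nu2^{\nu+1}$ pulses belong to earlier targets. Each has square at most $2\Lambda_T/\pi_1$. Each enters $V_{22}$ with weight at most $\pi_{8^\nu}$, which is $O(8^{-\nu/2})$ by Lemma 2.1(c). Using $(x+y)^2\le2x^2+2y^2$, we get
$$V_{22}\le1+2\Lambda_T+2\Lambda_T+O(\nu2^{-\nu/2})\Lambda_T\le5\Lambda_T\tag{4.4}$$
for large $\nu$.

**Step 2: a target with large noises.** Let $E_T$ be the event that $w_{T-l+1,j}\ge\mu_\nu$ for all $(l,j)\in B'_\nu$. Write $S_2=Y_T+Y'_T$, where $Y_T$ collects the terms containing these noises. On $E_T$ we have $Y_T\ge\mu_\nu\sqrt{\rho_\nu\Lambda_T}$.

By (4.4), $\mathbb E(Y'_T)^2\le5\sigma^2\Lambda_T$. Hence
$$\mathbb P\Big\{|Y'_T|>\tfrac12\mu_\nu\sqrt{\rho_\nu\Lambda_T}\Big\}\le\frac{20\sigma^2}{\mu_\nu^2\rho_\nu}.\tag{4.5}$$
The $2^\nu$ events $E_T$ of stage $\nu$ are independent. By (4.2), the probability that none occurs is at most $\exp(-2^{\nu/2})$.

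Consider the event that $T$ is the last target of the stage for which $E_T$ occurs. It depends only on the noises defining $E_T$ and on noises after time $T$, so it is independent of $Y'_T$. These events are disjoint for different $T$. Conditioning on them and using (4.5), we find that, with probability tending to one, some target of stage $\nu$ satisfies
$$S_2\ge\tfrac12\mu_\nu\sqrt{\rho_\nu\Lambda_T}.$$

**Step 3: the errors.** The second coordinate of $\theta_T(0,2)-\theta$ is $(S_2-c_2)/V_{22}$. For the target just found and large $\nu$, (4.4) gives $R_T\ge\mu_\nu^2\rho_\nu/200$.

Since $V$ is diagonal, both models have the same estimate of $c_1$. If $c_2=0$, then (2.4) gives
$$D_T=\frac{2S_2^2}{V_{22}}-\frac{S_2^2(V_{22}-1)}{V_{22}^2}\ge\frac{S_2^2}{V_{22}}\ge\frac{\mu_\nu^2\rho_\nu}{20}.$$
By (4.3), the theorem holds with $\kappa=\kappa'/200$. ∎

We now combine the results of the two cases.

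**Theorem 4.4.** Let the network be vertex-transitive. Let $\Lambda$ be a profile, and let $a_t$ be nondecreasing with $a_t\to\infty$ and $a_t=o(\Lambda_t)$. Choose one of the following settings.

| Setting | Noises | Convergence | $\Phi(t)$ |
|---|---|---|---|
| 1 | Assumption 3.1 | in probability | $G(\log t)$ |
| 2 | Assumption 4.1, bounded | almost sure | $K(\log t)$ |
| 3 | Assumption 4.1 | almost sure | $\log t$ |

Consider all systems (2.2) with such noises, with arbitrary orders, order bounds, parameters, adapted inputs and noise levels, that satisfy
$$\liminf_{t\to\infty}\lambda_t/\Lambda_t>0,\qquad\log r_t=O(\log t)\qquad\text{a.s.}$$
Then, in the chosen sense of convergence:

(a) $\theta_t(p_0,q_0)\to\theta$ for all these systems if and only if $\Phi(t)=o(\Lambda_t)$.

(b) $(p_t,q_t)\to(p_0,q_0)$ for all these systems if and only if $\Phi(t)=o(a_t)$.

*Proof.* Let $d_t=\Lambda_t$ in (a) and $d_t=a_t$ in (b).

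Suppose that $\Phi(t)=o(d_t)$. By Lemma 2.1(a), $G(\log r_t)=O(G(\log t))=O(\Phi(t))$ almost surely. Lemma 3.2 or Theorem 4.2 gives $Q_t/d_t\to0$ in the chosen sense. Lemma 2.2 then proves sufficiency.

Conversely, suppose that $d_t\le C\Phi(t)$ on an infinite set $\mathcal T$. We use a test system with $c_2\ne0$ in (a) and $c_2=0$ in (b). Write $X_t=R_t$ in (a) and $X_t=D_t$ in (b). The event $X_t\ge2d_t$ implies a squared parameter error of at least $2$ in (a), and a wrong order in (b).

In Setting 1, $d_t\to\infty$ forces $G$ to be unbounded. By Lemma 2.1(c), the network is recurrent and $\Phi(t)=O(g(\log t))$. By Remark 2.1, these two facts also hold in Settings 2 and 3 when the network is finite. In all these cases, apply Theorem 3.4 with $\beta=1$ and noises $\pm\sigma$. If $\sigma$ is large enough, then $\mathbb P\{X_{T_\nu}\ge2d_{T_\nu}\}\to1$. Thus convergence fails even in probability.

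It remains to treat Settings 2 and 3 on an infinite network. For large $t\in\mathcal T$, let $\nu$ be the largest integer with $3\cdot16^\nu\le t$. Every $T\in[16^\nu,3\cdot16^\nu]$ satisfies $T\le t\le48T\le T^2$. Hence
$$d_T\le d_t\le C\Phi(t)\le2C\Phi(T).$$
Apply Theorem 4.3 with $\kappa\sigma^2\ge4C$, using the two-point law in Setting 2 and the Gaussian law in Setting 3. Along these values of $\nu$, the probability that $X_T\ge2d_T$ for some $T\in[16^\nu,3\cdot16^\nu]$ tends to one. By Fatou's lemma, $X_T\ge2d_T$ holds infinitely often with probability one. ∎

Theorem 4.4 and Remark 2.1 give the table in Section 1.

**Remark 4.1.** Theorem 4.2 does not contain the strong consistency theorem of [4], which needs only conditional moments of order greater than two on a finite network.

Also, the thresholds in Theorem 4.4 are properties of the algorithms studied here, and are not lower bounds for all estimators. For example, one may let the data mix before using them, as is done for distributed bandits in [13]. Keep only the terms with $t-k\ge(\log t)^2$ in $\langle\cdot\rangle_t$. On an infinite vertex-transitive network, the remaining weights are $O(1/\log t)$. Under Assumption 4.1 and polynomial growth, Lemma 4.1 and the first bound in (3.2) then give $U_t=O(1)$ almost surely. Lemma 2.2 holds for any nonnegative weights. So the delayed algorithm is strongly consistent whenever $a_t\to\infty$ and its own excitation dominates $a_t$ almost surely.

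## 5. Conclusion

In this paper, we related the excitation and the penalty required by distributed ARX identification to the random walk on the communication graph. On vertex-transitive networks, with known order bounds and noises of bounded conditional covariance, transience is exactly the property that makes a diverging information matrix sufficient for convergence in probability under every feedback. For polynomially growing signals on these networks, we found the exact thresholds for convergence in probability, and for almost sure convergence under bounded or unbounded jointly sub-Gaussian noises.

Several questions remain open. Without vertex-transitivity, our upper bound $G$ and lower bound $g$ need not match. We have not determined the best constants at the thresholds, the almost sure thresholds for other noise tails, or the corresponding results when no upper bounds on the orders are known.
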